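# Weak screening implies exact variable selection in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

## Introduction

The goal of this paper is to measure the distance between two tasks in regression with very many covariates. In *screening* we look for a short list that contains the relevant covariates. In *selection* we look for exactly the relevant covariates. Milito (2019) proposed to pass from the first task to the second, in nonparametric regression and in survival analysis, by rerunning a screening rule on subsamples, so that no penalty or threshold has to be estimated. The proposal raises two questions that go beyond the statistic used there. How good must the screening rule be? How many further observations does the passage cost?

We show that in ultra-high dimension the rule may be extremely poor, and that the cost is negligible. Let the number $p$ of covariates be exponential in a power of the sample size $m$. Suppose that a rule returns a list of polynomial length in $m$, and that each relevant covariate appears in it with probability at least $m^{-C}$. Such a rule may fail almost always. Using it only as a black box, we build a procedure that returns exactly the relevant set, with probability tending to one, from $(1+o(1))m$ observations.

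We need the irrelevant covariates to be exchangeable, or individually unlikely to be listed. We also need the law of one observation to be dominated by a known reference law. This essentially holds whenever the law of the design is known and the errors have a bounded density. No smoothness, additivity or marginal signal condition is used.

There are three main consequences. First, in every exchangeable and dominated class of models with $\log p/\log n\to\infty$, screening and selection have the same minimax sample size. At that size the probability of success jumps from zero to one. Second, when the relevant covariates play symmetric roles, the transition is all-or-nothing: above the threshold all of them can be found, and below it not even one. Third, oracle tuning of the screening rule saves only a vanishing fraction of the sample.

The reduction preserves polynomial running time. Its sample size and the order of its error exponent are optimal, and the sharp transition can fail when $p$ is polynomial in $n$. The new tool is a reverse hypercontractive inequality for subsamples to which a few synthetic observations have been added.

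Section 1 reviews earlier work. Section 2 describes the procedure, and Section 3 contains the theorems and their proofs. Section 4 treats regression and censored data and shows that the results are sharp.

## 1 Screening and selection problems

### 1.1 From lists to exact selection

Fan and Lv (2008) introduced the sure screening property. Fan et al. (2009) intersected the lists obtained from two halves of the sample and bounded the false inclusions under exchangeability. Wasserman and Roeder (2009) cleaned the list in a linear model by testing on fresh observations.

Meinshausen and Bühlmann (2010) kept the covariates chosen on a large share of half-samples. This idea was developed by Shah and Samworth (2013), Beinrucker et al. (2016), Baranowski et al. (2020) and Sun and Melikechi (2026). Milito (2019) applied it to the ranking given by D-ELSIS, an empirical likelihood statistic for marginal derivatives, under conditions that already ensure sure screening.

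These methods retain a covariate only if the base rule finds it often. They do not turn a rule that usually fails into one that succeeds. For Boolean functions, Beretta et al. (2025) proved a different equivalence, up to constant factors, between feature selection and junta testing.

### 1.2 Sharp thresholds

Scarlett and Cevher (2017) obtained exact thresholds and strong converses for support recovery from concentration bounds that are verified model by model. Reeves et al. (2019) proved an all-or-nothing transition in sparse linear regression, and Niles-Weed and Zadik (2023) did so for a family of noiseless models. These works allow polynomial dimension, but they use a specified probabilistic model.

For nonparametric classes, Comminges and Dalalyan (2012) gave necessary and sufficient conditions for selection that agree in order. Theorem 2 below proves that the threshold is sharp without computing it, in the spirit of Friedgut (1999). To our knowledge this was not known for general classes of regression models. A related passage from list decoding to unique decoding of codes is due to Pernice et al. (2025).

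### 1.3 Strong converses

The classical way to raise a small probability of success is the blowing-up lemma (Ahlswede et al., 1976; Marton, 1986). Liu et al. (2020) replaced it by reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), resampling from a dominating measure. We borrow this last idea.

Those arguments alter about $\sqrt n$ observations. Here they would lengthen the list by a factor exponential in $\sqrt n$, which is useless unless $\log p\gg\sqrt n$. Lemma 2 shows that a small fraction of spare observations reduces the factor to a power of $n$. Reverse hypercontractivity for erasures was studied on a binary alphabet by Nair and Wang (2017). On general spaces, erasures alone are not enough.

## 2 Variable selection by augmented subsamples

### 2.1 Introduction of the method

Let $Z_i=(\boldsymbol X_i,Y_i)$ be independent observations with law $P$ on a space $\Omega$. The vector $\boldsymbol X_i$ has $p$ components, and the response may be of any type. The relevant set is $M_*\subset\{1,\dots,p\}$, with $s=|M_*|\ge1$.

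A *screening rule* $\mathcal A$ is a measurable, possibly randomized map from $m$ observations to a subset of $\{1,\dots,p\}$, called its list. It is *equivariant* if relabelling the covariates relabels the list in distribution. Every rule can be *symmetrized* into an equivariant one: permute the covariates uniformly at random, run the rule, and undo the permutation.

Ordinary subsampling cannot make an unreliable rule reliable. Suppose that $\mathcal A$ works only when its sample meets a certain set of probability $1/m$. With probability about $e^{-n/m}$, none of $n$ observations lies in that set, and then every subsample fails. We therefore allow occasional draws from a known *reference law* $\nu$ on $\Omega$.

Fix $R\ge2$. Given $N>m$ observations $z_1,\dots,z_N$, put $\rho=m/N$ and $\eta_0=1/(RN)$. An **augmented subsample** has $N$ slots, treated independently. Slot $i$

- receives a new draw from $\nu$ with probability $\eta_0$;
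- receives $z_i$ with probability $(1-\eta_0)\rho$;
- stays empty otherwise.

We run $\mathcal A$ on the first $m$ filled slots. If fewer than $m$ are filled, the list is empty. On average, an augmented subsample contains less than one synthetic observation.

### 2.2 The proposed procedure

Choose $\varepsilon\in(0,1]$ and $b\in(0,1]$. The first controls the share of extra observations. The second is such that $p^{-b}$ bounds the rate of false inclusions of $\mathcal A$. Set

$$
L=2+\Big\lceil \frac5\varepsilon\Big\rceil,\qquad K=\Big\lceil\frac{L+2}{b}\Big\rceil,\qquad \ell=\Big\lceil\frac m{L-1}\Big\rceil,\qquad G=\max\Big\{1,\Big\lfloor \frac{p^{b/(L+2)}}8\Big\rfloor\Big\}.
$$

1. Divide $n=K\ell$ observations into $K$ blocks of size $\ell$, arranged on a circle. Each of the $K$ runs of $L$ consecutive blocks is a *fold*, of size $N=L\ell$.
2. In each fold, run $\mathcal A$ on $G$ augmented subsamples and take the **union** of the lists.
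3. Let $\widehat M$ be the **intersection** of the $K$ unions.

All randomizations are independent. The union recovers the relevant covariates, and the intersection removes the others.

## 3 Theoretical results

We work under the following conditions. Unless stated otherwise, the list is computed from $m$ independent observations with law $P$.

**(A1)** $M_*$ is a union of $k$ sets, each of which is contained in the list with probability at least $\gamma>0$.

**(A2)** There is a set $\Gamma\subset\Omega$ such that $P\le R\nu$ on $\Gamma$ and $P(\Gamma^c)\le\gamma/(4m)$.

**(A3)** One of the following holds.

- (a) The rule is equivariant, its lists always have at most $(p-s)p^{-b}$ elements, and $P$ and $\nu$ are invariant under permutations of the irrelevant covariates.
- (b) We have $\nu\le RP$, and each irrelevant covariate is listed with probability at most $p^{-b}$.

With $k=1$, condition (A1) asks for sure screening with probability $\gamma$. With $k=s$ it concerns one covariate at a time, and the list need never contain two relevant covariates together. In (A2) one can usually take $\nu$ to be the law of the design combined with an independent response. Under (A3)(a), lists of size $p^{\beta+o(1)}$ correspond to $b=1-\beta-o(1)$ when $s\le p/2$. Condition (A3)(b) imposes no symmetry, so the covariates may be arbitrarily dependent.

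### Screening property of the union

Write $*$ for an empty slot, and let $\mu=\rho P+(1-\rho)\delta_*$ on $\Omega\cup\{*\}$. In the next two lemmas $P$ is arbitrary, $0<\rho<1$, $0<\eta\le e^{-2}$, and

$$
\lambda=\frac{\rho(1-\rho)}{24\log(1/\eta)}\le\frac1{192},\qquad
\mathcal Tf(z)=\rho f(z)+(1-\rho)f(*)+\eta\int_\Omega f\,dP . \tag{3.1}
$$

**Lemma 1.** *If $f$ is positive, bounded and bounded away from zero on $\Omega\cup\{*\}$, then*

$$
\int(\mathcal Tf)^{-\lambda}\,dP\;\int f^\lambda\,d\mu\le1+\eta .
$$

*Proof.* By homogeneity, assume $\int_\Omega f\,dP=1$. Put $c=f(*)$, and on $\Omega$ let $g=\min\{\max(f,\eta),\eta^{-2}\}$. Then $\mathcal Tf\ge\rho g+(1-\rho)c$.

Where $f\le\eta^{-2}$ we have $f\le g$, and elsewhere $f^\lambda\le\eta^{2-2\lambda}f$. Since $g\ge\eta$ and $\lambda\le1/3$,

$$
\int f^\lambda dP\le\int g^\lambda dP+\eta^{2-2\lambda}\le(1+\eta)\int g^\lambda dP .
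$$

Under $P$, the variable $w=\log(g/c)$ takes values in an interval of length $W=3\log(1/\eta)\ge6$. With $\psi(v)=\log(\rho e^v+1-\rho)$, it remains to prove

$$
E\,e^{-\lambda\psi(w)}\;E\,e^{\psi(\lambda w)}\le1. \tag{3.2}
$$

Let $w'$ be an independent copy of $w$, and put $D(v)=\lambda\psi(v)-\psi(\lambda v)$. Symmetrizing in $w$ and $w'$, the left side of (3.2) equals

$$
E\big[e^{-\{D(w)+D(w')\}/2}\cosh x\big],\qquad
x=\tfrac12\{\psi(\lambda w)-\psi(\lambda w')+\lambda\psi(w)-\lambda\psi(w')\}.
$$

Since $0\le\psi'\le1$, we have $|x|\le\lambda|w-w'|$. As $\cosh x\le e^{x^2/2}$, it is enough to show

$$
D(w)+D(w')\ge\lambda^2(w-w')^2. \tag{3.3}
$$

We have $D(0)=0$, and $D'(v)=\lambda\{\psi'(v)-\psi'(\lambda v)\}$ has the sign of $v$. Moreover,

$$
\psi''(v)=\frac{\rho(1-\rho)e^v}{(\rho e^v+1-\rho)^2}\ge\rho(1-\rho)e^{-|v|},
$$

so that

$$
|D'(v)|\ge\lambda\rho(1-\rho)\big(e^{-\lambda|v|}-e^{-|v|}\big)\ge\lambda\rho(1-\rho)\,e^{-\lambda|v|}\big(1-e^{-|v|/2}\big).
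$$

Let $|v|\le W/2$. Then $e^{-\lambda|v|}\ge0.9$, because $\lambda W\le1/32$. By concavity,

$$
1-e^{-|v|/2}\ge(1-e^{-W/4})\,\frac{2|v|}W\ge\frac{1.5\,|v|}W .
$$

Integrating, and using $\rho(1-\rho)=8\lambda W$, we obtain

$$
D(v)\ge\frac{\lambda\rho(1-\rho)v^2}{2W}=4\lambda^2v^2\qquad(|v|\le W/2).
$$

Put $t=|w-w'|/2\le W/2$. One of $|w|$ and $|w'|$ is at least $t$. Since $D$ is nonnegative and increases away from zero, $D(w)+D(w')\ge4\lambda^2t^2$. This is (3.3). ∎

**Lemma 2.** *Let $F:(\Omega\cup\{*\})^N\to[0,1]$ have positive integral under $\mu^N$, and let $\mathcal T_N$ apply $\mathcal T$ in each coordinate. Then*

$$
\int(\mathcal T_NF)^{-\lambda}\,dP^N\le\frac{(1+\eta)^N}{\int F^\lambda\,d\mu^N}.
$$

*Proof.* We first prove the inequality for all $F$ that are bounded and bounded away from zero, by induction on $N$. The case $N=1$ is Lemma 1. For a value $y$ of the last coordinate and $z\in\Omega^{N-1}$, put

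$$
H(z,y)=\big(\mathcal T_{N-1}F(\cdot,y)\big)(z),\qquad u(y)=\int F(\cdot,y)^\lambda\,d\mu^{N-1}.
$$

Lemma 1 in the last coordinate, followed by the Cauchy–Schwarz inequality, gives

$$
\int\mathcal T_NF(z,z_N)^{-\lambda}\,dP(z_N)\le\frac{1+\eta}{\int H(z,y)^\lambda d\mu(y)}
\le(1+\eta)\,\frac{\int u(y)^2H(z,y)^{-\lambda}d\mu(y)}{(\int u\,d\mu)^2}.
$$

By induction, $\int H(z,y)^{-\lambda}dP^{N-1}(z)\le(1+\eta)^{N-1}/u(y)$. Integrating over $z$ therefore gives the bound $(1+\eta)^N/\int u\,d\mu$, as required.

For general $F$, apply this to $F+\kappa$ and let $\kappa\downarrow0$, using monotone convergence. ∎

From now on $\rho=m/N$ and $\eta=1/(R^2N)$, and $\lambda$ is given by (3.1).

**Proposition 1.** *Assume (A2), and let a set $A$ of covariates be contained in the list with probability at least $\gamma$. Take $G$ augmented subsamples of the same $N>m$ observations. The union of their lists fails to contain $A$ with probability at most $6G^{-\lambda}/\gamma$.*

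*Proof.* For a configuration $y$ of the slots, let $F(y)=0$ if fewer than $m$ slots are filled or if some filled slot lies outside $\Gamma$. Otherwise, let $F(y)$ be the probability that the list computed from $y$ contains $A$.

Under $\mu^N$ the number of filled slots is binomial with integer mean $m$, so $m$ is a median (Kaas and Buhrman, 1980). Given their positions, the filled slots are independent with law $P$. Hence

$$
\int F^\lambda d\mu^N\ge\int F\,d\mu^N\ge\frac\gamma2-mP(\Gamma^c)\ge\frac\gamma4 .
$$

Let $V(z)$ be the conditional probability, given the data $z$, that one augmented subsample yields a list containing $A$. By (A2), on $\Gamma\cup\{*\}$ the conditional law of slot $i$ dominates

$$
(1-\eta_0)\{\rho\delta_{z_i}+(1-\rho)\delta_*+\eta P\}.
$$

Since $F$ vanishes outside $(\Gamma\cup\{*\})^N$, we get $V\ge(1-\eta_0)^N\mathcal T_NF\ge\frac12\mathcal T_NF$. Lemma 2 now gives

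$$
E\,V^{-\lambda}\le2^\lambda e^{1/4}\,\frac4\gamma\le\frac6\gamma .
$$

Finally, $e^{-x}\le x^{-\lambda}$ for $x>0$. The probability that none of the $G$ lists contains $A$ is thus $E(1-V)^G\le E(GV)^{-\lambda}\le6G^{-\lambda}/\gamma$. ∎

*Remark.* Proposition 1 uses no exchangeability. For fixed $\rho$ and $\gamma$, polynomially many calls in $RN$ turn a constant probability of success into one that tends to one.

### Screening vs variable selection

We use the following case of the inequality of Finner (1992). Let $u_1,\dots,u_K$ be nonnegative functions of a family of independent variables, and suppose that each variable is an argument of exactly $L$ of them. Then

$$
E\prod_{a=1}^Ku_a\le\prod_{a=1}^K(E\,u_a^L)^{1/L}. \tag{3.4}
$$

Its use for overlapping events is standard; see Gavinsky et al. (2015).

**Proposition 2.** *Assume (A3) and $N\le2m$. Then $P(j\in\widehat M)\le(8Gp^{-b})^{K/L}$ for every $j\notin M_*$.*

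*Proof.* We first show that one augmented subsample lists $j$ with probability at most $8p^{-b}$. Under (A3)(a), all $p-s$ irrelevant covariates are equally likely to be listed, so the probability is at most $p^{-b}$. Under (A3)(b), the slots are unconditionally independent, each with law

$$
(1-\eta_0)\mu+\eta_0\nu\le\mu+P/N\le(1+1/m)\mu .
$$

Under $\mu^N$ the probability of listing $j$ is at most $p^{-b}$, and $(1+1/m)^N\le e^2<8$.

Let $u_a\in[0,1]$ be the conditional probability, given the data, that $j$ belongs to the union of fold $a$. Then $Eu_a^L\le Eu_a\le8Gp^{-b}$. The randomizations are independent, so $P(j\in\widehat M)=E\prod_au_a$. Each block lies in exactly $L$ folds, and (3.4) applies. ∎

We can now state the main result.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge64/\varepsilon^2$. The procedure of Section 2.2 uses $n\le(1+\varepsilon)m/b$ observations and at most $Kp^{\varepsilon/5}$ calls to $\mathcal A$. It satisfies*

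$$
P(\widehat M\ne M_*)\le\frac{70\,k}{b\,\varepsilon\,\gamma}\,\exp\Big\{-\frac{b\,\varepsilon^2\log p}{8000\,\log(Rm)}\Big\}. \tag{3.5}
$$

*Proof.* We have $7\le L\le8/\varepsilon$ and $K\le(L+3)/b\le11/(b\varepsilon)$. Since $m\ge L^2$,

$$
\frac m{L-1}\le\ell\le\frac m{L-2}.
$$

It follows that

$$
n\le\frac mb\cdot\frac{L+3}{L-2}\le\frac{(1+\varepsilon)m}b,\qquad N\le2m,\qquad\frac12\le\rho\le1-\frac1L .
$$

The number of calls is $KG\le Kp^{\varepsilon/5}$.

Let $\mathcal E$ denote the exponential factor in (3.5). If $p^{b/(L+2)}<8$, then $\mathcal E\ge1/2$ and (3.5) is trivial. Otherwise $p^{b/(L+2)}/16\le G\le p^{b/(L+2)}/8$.

Since $R^2N\le(Rm)^2$, we have $\lambda\ge1/\{96L\log(Rm)\}$. Together with $L(L+2)\le80/\varepsilon^2$, this gives $G^{-\lambda}\le16^\lambda\mathcal E$. Apply Proposition 1 to the $k$ sets in (A1) and to the $K$ folds:

$$
P(M_*\not\subset\widehat M)\le\frac{6kK\,16^\lambda}{\gamma}\,\mathcal E\le\frac{67\,k}{b\varepsilon\gamma}\,\mathcal E .
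$$

By Proposition 2 and $Kb\ge L+2$,

$$
P(\widehat M\not\subset M_*)\le p\,\big(p^{-b(L+1)/(L+2)}\big)^{K/L}\le p^{-1/L}\le\mathcal E .
$$

Adding the two bounds proves (3.5). ∎

For the dimensions considered by Milito (2019), the theorem takes the following form.

**Corollary 1.** *Let $\log p\asymp m^\alpha$ with $0<\alpha<1$. Suppose that an equivariant rule has lists of size at most $m^C$, and lists each of the $s\le m^C$ relevant covariates with probability at least $\gamma=m^{-C}$. Assume the invariance in (A3)(a), and (A2) with $R\le m^C$. Then $M_*$ can be selected exactly, with probability at least $1-1/m$ for large $m$, from*

$$
n=m\,\{1+O(m^{-\alpha/2}\log m)\}
$$

*observations and $p^{o(1)}$ calls to the rule.*

*Proof.* Take $p^{-b}=2m^C/p$, $k=s$ and $\varepsilon=C'm^{-\alpha/2}\log m$. The first factor in (3.5) is polynomial in $m$. The second is smaller than any prescribed negative power of $m$ when $C'$ is large. ∎

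*Remark.* The procedure does not use $\gamma$ or the regression function. Suppose that (A1) holds for only one of $p^{o(1)}$ candidate rules, and that we do not know which. Pooling their lists preserves (A1) and changes $b$ by $o(1)$. Thus knowing the sparsity, the noise level or the best bandwidth on such a grid saves only a vanishing fraction of the sample. If the rules and the sampling from $\nu$ take polynomial time, so does the whole procedure.

### A sharp threshold for every class

For each $p$, let $\mathcal P_p$ be a class of pairs $(P,M_*)$. Let $n_*$ be the smallest sample size at which some procedure selects $M_*$ exactly with probability at least $1/2$ throughout the class. In Theorem 2, $s$ is an upper bound for $|M_*|$. All quantities may depend on $p$, and limits are taken as $p\to\infty$.

**(B1)** The class is closed under relabelling, $1\le|M_*|\le s$, and each $P$ is invariant under permutations of its irrelevant covariates.

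**(B2)** There is a permutation-invariant law $\nu$ such that each $P$ satisfies $P\le R\nu$ outside a set of $P$-probability at most $\zeta$.

**(B3)** The number $n_*$ is finite, $n_*\to\infty$, $n_*\zeta\to0$, and $\Delta=\log p/\log(sRn_*)\to\infty$.

**Theorem 2.** *Assume (B1)–(B3). Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1-\beta)$, and put*

$$
r_p=\exp\{-(1-\beta)\varepsilon^2\Delta/40000\}.
$$

*The following statements hold for all large $p$.*

*(i) Some procedure using at most $(1+\varepsilon)n_*$ observations has $P(\widehat M\ne M_*)\le r_p$ throughout $\mathcal P_p$.*

*(ii) Let a rule use at most $(1-\beta-\varepsilon)n_*$ observations and return at most $p^{\beta+o(1)}$ covariates. For some member of $\mathcal P_p$, its list contains $M_*$ with probability at most $r_p+4n_*\zeta$.*

*(iii) For every rule as in (ii), some member of $\mathcal P_p$ has a relevant covariate that is listed with probability at most $sr_p+4n_*\zeta$.*

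*Proof.* By (B3), $s=p^{o(1)}$. By (B1), symmetrization preserves each of the lower bounds on probabilities used below, since they hold throughout the class.

For (i), take the procedure that defines $n_*$. Replace its output by the empty set when it has more than $s$ elements, and symmetrize. Conditions (A1)–(A3) hold with $m=n_*$, $k=1$, $\gamma=1/2$ and $p^{-b}=2s/p$, so $b\to1$. Theorem 1 with $\varepsilon/2$ gives an error of at most

$$
\frac{280}{b\varepsilon}\exp(-b\varepsilon^2\Delta/32000)\le r_p .
$$

Suppose that (ii) or (iii) fails for infinitely many $p$. We may take $m=\lfloor(1-\beta-\varepsilon)n_*\rfloor$, since a rule can ignore observations. After symmetrization, (A1) holds throughout the class, with $\gamma$ equal to the stated bound and $k/\gamma\le1/r_p$. Condition (A2) holds because $\gamma\ge4m\zeta$, and (A3)(a) holds with some $b\to1-\beta$.

Theorem 1 with $\varepsilon/2$ now gives a selection procedure whose error is at most

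$$
\frac{140}{b\varepsilon\,r_p}\exp(-b\varepsilon^2\Delta/32000)\longrightarrow0 .
$$

It uses at most $(1+\varepsilon/2)(1-\varepsilon+o(1))\,n_*<n_*$ observations. This contradicts the definition of $n_*$. ∎

With $\beta=0$, exact selection succeeds just above $n_*$, while just below $n_*$ even sure screening with $p^{o(1)}$ covariates fails with probability tending to one in the worst case. Every minimax lower bound for consistent selection in such a class therefore becomes a strong converse for screening, with the same constant.

The threshold can be computed when the model is known up to the position of $M_*$. Let the covariates be i.i.d. with a known law. Let the conditional law of $Y$ be a known function of $(X_j)_{j\in M_*}$ that is symmetric in its $s$ arguments. Take $\nu$ to be the product of the laws of $\boldsymbol X$ and $Y$. Assume that

$$
\iota=\iota(\boldsymbol X_{M_*},Y)=\log\frac{dP}{d\nu}
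$$

exists, that $I=E\iota>0$, and that $Ee^{\iota/2}\le B$ with $B\ge2$. Put $n_0=s\log p/I$ and $Q=\max(B,n_0)$. The model and $s$ may vary with $p$.

**Theorem 3.** *Suppose that $(\log Q)^2=o(\log p)$, and fix $\varepsilon\in(0,1)$.*

*(i) From $(1+\varepsilon)n_0$ observations, $M_*$ can be selected exactly with probability tending to one.*

*(ii) If $M_*$ is uniformly distributed, every list of $p^{o(1)}$ covariates computed from at most $(1-\varepsilon)n_0$ observations is disjoint from $M_*$ with probability tending to one.*

*Proof.* Jensen's inequality gives $I\le2\log Q$. Hence $n_0/s\to\infty$ and $s\le Q=p^{o(1)}$.

We begin with an observation used in both parts. Let $m\to\infty$ with $m\le2Q$, and suppose that an equivariant list of size $p^{o(1)}$ meets $M_*$ with probability at least $Q^{-3}/2$. By symmetry, each relevant covariate is listed with probability at least $\gamma=Q^{-4}$. Condition (A2) holds with $R=Q^{14}$, because

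$$
P(e^\iota>R)\le BR^{-1/2}\le Q^{-6}\le\gamma/(4m).
$$

Since $\log p/\log Q\gg\log Q$, Theorem 1 gives exact selection, with probability tending to one, from $(1+\varepsilon/4+o(1))m$ observations.

For (i), let $m=\lceil(1+\varepsilon/2)n_0\rceil$ and $v=(1+\varepsilon/4)s\log p$. Give each set $M$ of size $s$ the score $S_M=\sum_{i\le m}\iota(\boldsymbol X_{i,M},Y_i)$. Return a uniformly chosen set with $S_M\ge v$, or the empty set if there is none.

If $M$ is disjoint from $M_*$, then $Ee^{S_M}=1$. Thus the probability that some such set reaches $v$ is at most $p^se^{-v}\le p^{-\varepsilon/4}$.

For $S=S_{M_*}$, the bound $x_+^2\le3e^{x/2}$ gives $ES_+^2\le3Bm^2$. By the Cauchy–Schwarz inequality,

$$
mI=ES\le v+\{3Bm^2\,P(S\ge v)\}^{1/2}.
$$

Since $mI-v\ge(\varepsilon/4)\log p$, we get $P(S\ge v)\ge Q^{-3}$ for large $p$. The returned set therefore meets $M_*$ with probability at least $Q^{-3}/2$, and the initial observation proves (i).

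If (ii) fails along a subsequence, symmetrization and the same observation give consistent selection from $n\le(1-\varepsilon/2)n_0$ observations. The mutual information between $M_*$ and the sample is at most $nI$. Fano's inequality then requires

$$
nI\ge(1-o(1))\log\binom ps=(1-o(1))\,s\log p,
$$

a contradiction. ∎

In the Gaussian linear model with equal coefficients, $n_0$ agrees with the threshold of Reeves et al. (2019). Their result allows larger $s$. Theorem 3 allows any symmetric dependence of the response on the relevant covariates, subject to one moment condition.

## 4 Examples

In Examples 1 and 2 the vector $\boldsymbol X$ has a known exchangeable law. This includes independent uniform covariates and equicorrelated Gaussian covariates.

**Example 1: Nonparametric and non-additive regression.** Let $Y=f(\boldsymbol X_{M_*})+e$, where the conditional law of $e$ depends only on $\boldsymbol X_{M_*}$. Suppose that its conditional density is at most $B$ and that $E|Y|\le B$, with $B\ge1$.

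Let $\nu$ combine the design with an independent uniform response on $[-B/\zeta,B/\zeta]$. By Markov's inequality, (B2) holds with $R=2B^2/\zeta$. Take $\zeta=(sn_*)^{-2}$. Theorem 2 then applies to every family of these models that is closed under relabelling, provided that $n_*\to\infty$ and $\log(sBn_*)=o(\log p)$. No other restriction is placed on the functions $f$.

**Example 2: Censored survival times.** Let $Y=(\min(T,C,t_0),\mathbb I\{T\le\min(C,t_0)\})$, where $t_0$ is the end of the study. Suppose that the law of $(T,C)$ given $\boldsymbol X$ depends only on $\boldsymbol X_{M_*}$, and that $T$ and $C$ have conditional densities at most $B$.

The conditional law of $Y$ is bounded by $B$ times Lebesgue measure on $[0,t_0]\times\{0,1\}$, plus a unit mass at $(t_0,0)$. Hence (B2) holds with $R=2Bt_0+2$ and $\zeta=0$. Under (B1) and (B3), Theorem 2 applies without proportional hazards and without estimating the censoring law.

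**Example 3: A rare binary response.** Let the covariates be independent and uniform on $[0,1]$, and let $Y=\mathbb I\{X_J\le a\}$, with $a$ known and $J$ unknown. Conditions (B1) and (B2) hold with $s=1$, $R=2$ and $\zeta=0$. Write $A(n)$ for the minimax probability of exact selection from $n$ observations.

**Proposition 3.** *In Example 3 the following statements hold.*

*(a) Let $a=1/2$ and $0<\beta<1$. Sure screening with lists of size $p^\beta$ is possible from $(1-\beta+o(1))n_*$ observations.*

*(b) Let $a\le(\log p)^{-\kappa}$ for a fixed $\kappa>0$, and let $t=\log p/\log(1/a)\to\infty$. For fixed $\varepsilon\in(0,1/2]$ and large $p$,*

$$
\min\big\{A(\lfloor(1-\varepsilon)n_*\rfloor),\;1-A(\lceil(1+\varepsilon)n_*\rceil)\big\}\ge\exp\{-(1+1/\kappa)\,\varepsilon^2\Delta\}.
$$

*(c) Let $a=p^{-1/(u-1/2)}$ for a fixed integer $u\ge1$. Then $p\asymp n_*^{u-1/2}$, and for every $x>0$,*

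$$
A(\lfloor x/a\rfloor)\to P\{\mathrm{Poisson}(x)\ge u\}\in(0,1).
$$

*Proof.* Let $H\sim\mathrm{Bin}(n,a)$ be the number of responses equal to one. Call $j$ *compatible* if $\mathbb I\{X_{ij}\le a\}=Y_i$ for all $i$. Given the responses, the irrelevant covariates are compatible independently, each with probability $w=a^H(1-a)^{n-H}$.

A uniform choice among the compatible covariates is Bayes for uniform $J$ and has constant risk, so it is minimax. Its conditional probability of success is $\phi=\{1-(1-w)^p\}/(pw)$, and

$$
1-pw\le\phi\le1/(pw). \tag{4.1}
$$

For (a), we have $w=2^{-n}$, so $n_*=\log_2p+O(1)$. With $\lceil(1-\beta)\log_2p+\log_2\log p\rceil$ observations, the expected number of compatible irrelevant covariates is at most $p^\beta/\log p$. List all compatible covariates whenever there are at most $p^\beta$ of them.

For (b), let $n=(x+o(1))t/a$ with $x>0$. Then $H/t\to x$ in probability, and

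$$
\log(pw)=(t-H)\log(1/a)-r,\qquad0\le r\le2na=O(t).
$$

By (4.1), $n_*\sim t/a$. For large $p$ this gives $2n_*\le a^{-1-1/\kappa}$, and hence $t\le(1+1/\kappa)\Delta$.

For integers $h\sim t$, Stirling's formula gives

$$
P(H=h)=\exp\{-t(x-1-\log x+o(1))\}.
$$

At $h=\lceil t\rceil+1$ we have $pw\le a$, so $\phi\ge1/2$. At $h=\lfloor t-t/\sqrt{\log(1/a)}\rfloor$ we have $pw\to\infty$, so $\phi\le1/2$. Use the first value with $x=1-\varepsilon$ and the second with $x=1+\varepsilon$. In both cases $x-1-\log x<\varepsilon^2$, which proves (b).

For (c), $H$ converges in law to a Poisson variable with mean $x$, and $pw=a^{H-u+1/2}(1-a)^{n-H}$. This tends to zero when $H\ge u$ and to infinity when $H\le u-1$. The limit follows from (4.1), and it implies $n_*\asymp1/a$. ∎

Part (a) shows that the factor $1/b$ in Theorem 1 cannot be reduced. Part (b) shows that the exponent $\varepsilon^2\log p/\log n$ has the right order on both sides of the threshold. Part (c) shows that no polynomial growth of $p$, of any degree, guarantees a sharp threshold.

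## 5 Conclusions

In exchangeable and dominated models of ultra-high dimension, a small chance of screening is already as hard to obtain as exact selection. The passage proposed by Milito (2019) can therefore be made for any screening rule, with a vanishing share of extra observations. The usual distinction between high and ultra-high dimension also acquires a precise meaning, since superpolynomial dimension is what forces the transition to be sharp in all these models.

The results have limits. The constants are not optimized and the number of calls is large, so the procedure is a theoretical reduction and we make no claim about its performance at moderate sample sizes. The reference law must be known, which in most applications means knowing the law of the design. Some condition like (A3) is unavoidable, because an exact copy of a relevant covariate can be screened together with it but never separated from it. It remains open to treat unknown designs, and to find the value of $n_*$ for the usual smoothness classes.
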